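# Irreducible Computational Uncertainty in Robust Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of a computation-aware Gaussian process (GP) is a worst-case error bound, and cubic time removes its computational part. We show that this part cannot be removed efficiently once $q$ of the $n$ labels may be arbitrary, and we determine how it decays with running time. We give an algorithm, built from conjugate GP updates, whose error band is within a factor $1+\varepsilon$ of the minimax band for every kernel and design. Its cost is exponential only in the share of the information gain carried by $q$ observations, times $\log(en/q)$. Under the Gap Exponential Time Hypothesis, we prove a lower bound for all prediction methods that matches on every polynomial capacity class when a fixed fraction of the labels is corrupted. Time $2^{\Theta(i)}$ is then necessary and sufficient for the guarantee that $i$ actions give on clean data. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, polynomial-time methods lose a polynomial factor even for the squared-exponential kernel.

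## 1 Introduction

Computation-aware GPs, or IterGPs (Wenger *et al.*, 2022), add the error of an unfinished linear solve to the posterior variance. The resulting combined uncertainty is an exact worst-case error, and it decreases to the mathematical uncertainty as the solver proceeds. Under spectral assumptions, far fewer than $n$ iterations suffice for optimal rates (Stankewitz and Szabó, 2024).

Anonymous (2024) combined IterGPs with robust conjugate GPs (RCGPs; Altamirano *et al.*, 2024); see also Sinaga *et al.* (2025). The goal is a single model whose uncertainty accounts for both limited computation and outliers. Its robustness guarantee, however, concerns the influence of one label, while its worst-case error identity assumes that the shifted labels lie in a norm ball. Neither bounds the error when $q$ labels are arbitrary. Ament *et al.* (2024) give guarantees for greedy outlier selection, and Ezzerg *et al.* (2025) analyze RCGPs under unbounded corruptions. We know of no result on how much computation is needed to approach the *smallest valid* error bar.

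Finding a function that fits the most labels is known to be hard (Arora *et al.*, 1997; Khot and Moshkovitz, 2013), and nearly tight exponential bounds are known for proper learning of halfspaces with a margin (Diakonikolas *et al.*, 2019). Prediction could be easier: it asks for one number, and only to the accuracy at which the data determine that number. Diakonikolas *et al.* (2026) prove lower bounds for estimation from corrupted responses in the statistical query model.

**Contributions.**

- We give an algorithm with a valid combined uncertainty under $q$ arbitrary outliers. A smaller computational budget acts as a larger noise variance.
- We prove a lower bound for all methods, including those that report no error bar. It determines the optimal trade-off between time and error up to constants when $q$ is proportional to $n$, and for general $q$ on the class of bounded kernels.
- We show that, in the worst case over bounded kernels, clipping the labels and making one conjugate update is nearly optimal among polynomial-time methods.

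## 2 Preliminaries

Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H_k$. The inputs $\mathbf x_1,\dots,\mathbf x_n$ have kernel matrix $\mathbf K\ne\mathbf 0$ and labels $\mathbf y$. We take the prior mean to be zero and write $\mathbf f=(f(\mathbf x_j))_{j\le n}$. For $O\subseteq\{1,\dots,n\}$ and $\theta>0$, define

$$E_O^\theta(f;\mathbf y)=\|f\|_{\mathcal H_k}^2+\frac1\theta\sum_{j\notin O}(y_j-f(\mathbf x_j))^2 .$$

Let $\mu_O^\theta$ and $k_O^\theta$ be the GP posterior mean and covariance with noise variance $\theta$, after the observations in $O$ are deleted. Put $R_O^\theta=\mathbf y_{-O}^\top(\mathbf K_{-O}+\theta\mathbf I)^{-1}\mathbf y_{-O}$. Completing the square and applying the Woodbury identity gives the standard facts

$$E_O^\theta(f;\mathbf y)=R_O^\theta+E_O^\theta(f-\mu_O^\theta;\mathbf 0),\qquad \max_{E_O^\theta(h;\mathbf 0)\le1}h(\mathbf x)^2=k_O^\theta(\mathbf x,\mathbf x).\tag{1}$$

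**Outlier model.** Fix $\sigma>0$ and $1\le q\le n/2$. We say that $f$ *explains* $\mathbf y$ if $E_O^{\sigma^2}(f;\mathbf y)\le1$ for some $O$ with $|O|\le q$. The labels in $O$ are unrestricted. Without outliers, this is the joint budget on signal and noise behind Wenger *et al.* (2022)[Theorem 2], which Anonymous (2024)[Proposition 3] adapts to RCGPs. Define

$$s_l(\mathbf x;\theta)^2=\max_{|O|\le l}k_O^\theta(\mathbf x,\mathbf x),\qquad s_l(\mathbf x)=s_l(\mathbf x;\sigma^2).$$

Equation (1) implies

$$s_l(\mathbf x;\theta)^2\le(\theta/\sigma^2)\,s_l(\mathbf x)^2\qquad\text{for }\theta\ge\sigma^2.\tag{2}$$

**Information carried by $q$ observations.** Let $\mathbf P_\theta=\mathbf K(\mathbf K+\theta\mathbf I)^{-1}$, and let $d_q(\theta)$ be the sum of its $q$ largest diagonal entries. Set

$$\gamma_q(\theta)=\int_\theta^\infty d_q(u)\,\frac{du}{u},\qquad \ell=\log\frac{en}{q}.$$

Summing over all $n$ entries would give $\log\det(\mathbf I+\mathbf K/\theta)$, which is twice the information gain. If the diagonal of each $\mathbf P_u$ is constant, then $\gamma_q$ is a fraction $q/n$ of that quantity.

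**Capacity classes.** For $a\ge1$, let $\mathcal K_a$ consist of the kernel matrices with

$$[\mathbf P_\theta]_{jj}\le n^{-1}(n/\theta)^{1/a}\qquad\text{for all }j\text{ and all }\theta>0 .$$

This bounds the maximal marginal degrees of freedom of Bach (2013). The class $\mathcal K_1$ consists of all kernel matrices with diagonal at most one. On $\mathcal K_a$ we have

$$\gamma_q(\theta)\le a\,\frac qn\Big(\frac n\theta\Big)^{1/a},\qquad \lambda_i(\mathbf K)\le n\,(2/i)^a .\tag{3}$$

The second bound follows from $\operatorname{tr}\mathbf P_{\lambda_i}\ge i/2$.

## 3 Computation-aware trimming

Choose a working noise variance $\theta\ge\sigma^2$ and a tolerance $\varepsilon\in(0,1]$. Put $\theta_r=2^r\theta$, and let $J\ge0$ be the least integer with $\theta_J\ge\|\mathbf K\|$. Define

$$\mathbf P_r=\mathbf P_{\theta_r},\qquad v_r=\frac{\varepsilon^2\theta_r}{48\,\ell\,d_q(\theta_r)} .$$

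One *run* starts from $\tilde{\mathbf y}_{J+1}=\mathbf 0$ and performs three steps for $r=J,\dots,0$.

1. **Sample.** Draw $\mathbf z_r\sim\mathcal N(\mathbf P_r\tilde{\mathbf y}_{r+1},\,v_r\mathbf P_r)$.
2. **Trim.** Let $W_r$ consist of the $q$ indices with the largest $|y_j-z_{r,j}|$, breaking ties by index.
3. **Impute.** Let $\tilde{\mathbf y}_r$ equal $\mathbf z_r$ on $W_r$ and $\mathbf y$ elsewhere.

The run returns $W_0$. The distribution in step 1 is a conjugate GP posterior with rescaled covariance.

We make $N$ independent runs and keep the returned sets $W$ with $R_W^\theta\le(1+\varepsilon)^2$. By (1), each kept set gives an interval

$$\{g(\mathbf x):E_W^\theta(g;\mathbf y)\le(1+\varepsilon)^2\}=\Big[\mu_W^\theta(\mathbf x)\pm\sqrt{\big((1+\varepsilon)^2-R_W^\theta\big)\,k_W^\theta(\mathbf x,\mathbf x)}\Big].\tag{4}$$

The prediction $\hat\mu(\mathbf x)$ and the *combined uncertainty* $\hat s(\mathbf x)$ are the midpoint and half-length of the convex hull of these intervals. Both are zero if no set is kept. A run and its GP fit take $O(n^3+n^2J)$ arithmetic operations.

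The ingredients come from trimmed least squares (Rousseeuw and Van Driessen, 2006; Bhatia *et al.*, 2015), stochastic EM (Celeux and Diebolt, 1985) and the random restarts of RANSAC (Fischler and Bolles, 1981). Our contribution is the variance schedule and a bound on the success probability that holds for every design.

## 4 Theoretical results

We first identify the mathematical uncertainty, and then bound the computational uncertainty from both sides. Proofs are in the appendices. Upper bounds count arithmetic operations and random draws. Lower bounds concern randomized Turing machines with rational inputs.

**Proposition 1.** *(Mathematical uncertainty)* For every $\mathbf x$,

$$\inf_{\hat\mu}\ \sup_{\mathbf y}\ \sup_{f\text{ explains }\mathbf y}|\hat\mu(\mathbf x)-f(\mathbf x)|=s_{2q}(\mathbf x),$$

where the infimum is over all functions of the labels.

This is the diameter argument of optimal recovery (Micchelli and Rivlin, 1977), combined with the coding principle that one error costs two erasures.

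We say that a method has *inflation* $\Gamma$ if, for every $\mathbf x$, every $\mathbf y$ and every $f$ explaining $\mathbf y$, its error is at most $\Gamma s_{2q}(\mathbf x)$ with probability at least $2/3$. Exhaustive search over outlier sets has $\Gamma=1$, so any need for a larger value is computational.

**Theorem 2.** *(Combined uncertainty under arbitrary outliers)* Let $\theta\ge\sigma^2$, $\varepsilon\in(0,1]$, $\delta\in(0,1)$, and

$$N\ \ge\ 4\log(1/\delta)\,\exp\!\big(480\,\varepsilon^{-2}\,\ell\,\gamma_q(\theta)\big).$$

Suppose that $f$ explains $\mathbf y$. With probability at least $1-\delta$, some run returns a set $W$ with $E_W^\theta(f;\mathbf y)\le(1+\varepsilon)^2$. On that event, simultaneously for all $\mathbf x$,

$$|f(\mathbf x)-\hat\mu(\mathbf x)|\ \le\ \hat s(\mathbf x)\ \le\ (1+\varepsilon)\,s_{2q}(\mathbf x;\theta).$$

The theorem makes no assumption on the kernel, the design or the outliers. With $\theta=\sigma^2$, the band is minimax up to a factor $1+\varepsilon$. For fixed $\varepsilon$, polynomially many runs suffice whenever $\ell\,\gamma_q(\sigma^2)=O(\log n)$. With a smaller budget one raises $\theta$ until the condition on $N$ holds, so $\theta-\sigma^2$ acts as a computational noise variance.

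The lower bound uses the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017).

**Gap-ETH.** There are $\delta_0,\eta_0\in(0,1)$ such that no randomized algorithm with running time $O(2^{\delta_0m})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\eta_0m$ clauses.

**Theorem 3.** *(Lower bound for all methods)* Assume Gap-ETH and fix a rational $a\ge1$. There is $c>0$ with the following property. Let the integers $q,t$ and the rational $\sigma>0$ be functions of $n$, computable in time $O(n)$, such that for all large $n$

$$\log_2n\le t\le cq,\qquad q\le n/4,\qquad t(n+1)\le2t(n).$$

Then no method with running time $2^t$ achieves, on $\mathcal K_a$ and for all large $n$,

$$\Gamma^2\le c\,\frac{n}{\sigma^2}\Big(\frac{q}{nt}\Big)^a .$$

This holds already for the linear kernel, with all labels other than the outliers free of noise.

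**Corollary 4.** *(Trade-off between time and uncertainty)* In the setting of Theorem 3, let $T=2^t$ with $t\ge C\log n$ for a sufficiently large constant $C$. Suppose that $q/n$ is bounded below by a positive constant, or that $a=1$. Then the best inflation attainable on $\mathcal K_a$ in time $T$ satisfies

$$\boxed{\ \Gamma^2\ \asymp\ 1+\frac{n}{\sigma^2}\Big(\frac{q}{n\log T}\Big)^a\ }\tag{5}$$

In the remaining cases, the lower bound in (5) holds, and the upper bound holds with $q\ell$ in place of $q$.

For comparison, consider IterGP on clean data, with the top $i$ eigenvectors as actions. Its variance exceeds the exact variance by a factor of at most $1+\lambda_{i+1}(\mathbf K)/\sigma^2$, which is $O(1+ni^{-a}/\sigma^2)$ by (3). Equation (5) is the same expression with

$$i=\frac nq\,\log T .$$

Take $a>1$, fixed $\sigma$ and a fixed fraction of outliers. Constant inflation then costs time $\exp(\Theta(n^{1/a}))$, whereas $O(n^{1/a})$ actions suffice on clean data.

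For polynomial time, a weaker assumption suffices. The next result also allows a more generous benchmark and covers a standard kernel.

**Theorem 5.** *(Polynomial time)* Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $\sigma=1$, and fix $\eta>0$ and an integer $A\ge2$. When the dimension is part of the input, no polynomial-time method guarantees, with probability $2/3$, an error of at most

1. $q^{1/2-\eta}\,s_{Aq}(\mathbf x)$ for the linear kernel on the unit ball;
2. $q^{1/4-\eta}\,s_{Aq}(\mathbf x)$ for the kernel $\exp(-\|\mathbf x-\mathbf x'\|^2/2)$.

The exponent $1/2$ is sharp. For $\mathbf K\in\mathcal K_1$, clip the labels to $[-1,1]$ and fit an ordinary GP with $\theta=4q$. Since $|f(\mathbf x_j)|\le1$, the clipped labels satisfy $E_\emptyset^\theta\le2$. By (1) and (2), the error is at most $\sqrt{8q}\,s_0(\mathbf x)$. Like an RCGP, this method treats each label using only the prior and then makes one conjugate update.

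Finally, the factor $\ell$ is necessary for the covering property in Theorem 2. This needs no complexity assumption.

**Proposition 6.** *(Number of conjugate components)* Let $\mathbf K$ be block diagonal with all-ones blocks of size $R$. Let $q=bR$ for an integer $b$, $\theta=R/16$ and $\mathbf y=\mathbf 0$, so that $\gamma_q(\theta)=b\log17$. Consider a random list of $N$ sets of size $q$. Suppose that, for every $f$ explaining $\mathbf y$, it contains a set $W$ with $E_W^\theta(f;\mathbf y)\le4$ with probability at least $2/3$. Then $N\ge\frac23\,(n/(16q))^{b/2}$.

## 5 Conclusion

A GP can report a valid combined uncertainty under arbitrary outliers. Under Gap-ETH, however, its computational part decays in the worst case only as a power of the logarithm of the running time.

Our results concern the worst-case noise budget on which the IterGP guarantee rests; we do not determine the corresponding trade-off for independent Gaussian noise. For point prediction with $a>1$ and $q=o(n)$, a factor $\log(en/q)$ in the exponent of the running time remains open. The hard instances have growing input dimension, so particular kernels in fixed dimension may be easier. The constants in Theorem 2 are not optimized for practical use.

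## A Proof of Proposition 1

For sets $O,W$ of size at most $q$, we have $E_{O\cup W}^\theta(f-g;\mathbf 0)\le2E_O^\theta(f;\mathbf y)+2E_W^\theta(g;\mathbf y)$. By (1),

$$|f(\mathbf x)-g(\mathbf x)|^2\le2\big(E_O^\theta(f;\mathbf y)+E_W^\theta(g;\mathbf y)\big)\,s_{2q}(\mathbf x;\theta)^2.\tag{S1}$$

The values at $\mathbf x$ of all functions explaining $\mathbf y$ therefore lie in an interval of length $2s_{2q}(\mathbf x)$. Its midpoint gives the upper bound.

For the lower bound, (1) provides disjoint sets $O_1,O_2$ of size at most $q$ and a function $h$ with $E^{\sigma^2}_{O_1\cup O_2}(h;\mathbf 0)\le1$ and $h(\mathbf x)=s_{2q}(\mathbf x)$. Let $y_j=-h(\mathbf x_j)$ on $O_1$, $y_j=h(\mathbf x_j)$ on $O_2$, and $y_j=0$ elsewhere. Then $h$ explains $\mathbf y$ with outlier set $O_1$, and $-h$ explains it with outlier set $O_2$. No number is closer than $s_{2q}(\mathbf x)$ to both $\pm h(\mathbf x)$. The same example shows that randomized methods have $\Gamma\ge1$. ∎

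## B Proof of Theorem 2

Let $f$ explain $\mathbf y$ with outlier set $O$, enlarged so that $|O|=q$. Let $\boldsymbol\xi$ equal $\mathbf y-\mathbf f$ outside $O$ and zero on $O$. Since $\theta\ge\sigma^2$,

$$\|f\|_{\mathcal H_k}^2+\|\boldsymbol\xi\|^2/\theta\le1.\tag{S2}$$

Recall that $\mathbf f\in\operatorname{range}\mathbf K$ and $\mathbf f^\top\mathbf K^+\mathbf f\le\|f\|_{\mathcal H_k}^2\le1$. We write $\boldsymbol\zeta_S$ for a vector with its entries outside $S$ set to zero, and $\|\boldsymbol\zeta\|_{(q)}=\max_{|S|=q}\|\boldsymbol\zeta_S\|$.

The first lemma shows that imputation succeeds if the sample is close to $\mathbf f$ on every set of $q$ inputs. The sample need not be close in the full Euclidean norm.

**Lemma 7.** Apply steps 2 and 3 to $\mathbf z=\mathbf f+\boldsymbol\zeta$, obtaining $W$ and $\tilde{\mathbf y}$. Then

$$\|\tilde{\mathbf y}-\mathbf f\|\le\|\boldsymbol\xi\|+\sqrt6\,\|\boldsymbol\zeta\|_{(q)}.$$

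*Proof.* Write $\tilde{\mathbf y}-\mathbf f=\boldsymbol\zeta_{O\cup W}+\mathbf w$, where

$$\mathbf w=\boldsymbol\xi_{(O\cup W)^c}+(\mathbf y-\mathbf z)_{O\setminus W}.$$

The sets $O\setminus W$ and $W\setminus O$ have equal size, and $W$ holds the largest residuals. Hence

$$\|(\mathbf y-\mathbf z)_{O\setminus W}\|\le\|(\mathbf y-\mathbf z)_{W\setminus O}\|=\|(\boldsymbol\xi-\boldsymbol\zeta)_{W\setminus O}\|.$$

It follows that $\|\mathbf w\|\le\|\boldsymbol\xi-\boldsymbol\zeta_{W\setminus O}\|\le\|\boldsymbol\xi\|+\|\boldsymbol\zeta\|_{(q)}$. Finally, $\|\boldsymbol\zeta_{O\cup W}\|\le\sqrt2\,\|\boldsymbol\zeta\|_{(q)}$ and $1+\sqrt2\le\sqrt6$. ∎

**Lemma 8.** If $\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\mathbf P_u)$, then $\mathbb E\|\boldsymbol\zeta\|_{(q)}^2\le4\ell\,d_q(u)$.

*Proof.* Put $d=d_q(u)$, and let $S$ index the $q$ largest variances. Then $\mathbb E\|\boldsymbol\zeta_S\|^2=d$, and every entry of $\boldsymbol\zeta'=\boldsymbol\zeta_{S^c}$ has variance at most $d/q$. By Jensen's inequality,

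$$\exp\Big(\frac{\mathbb E\|\boldsymbol\zeta'\|_{(q)}^2}{4d}\Big)\le\frac1q\sum_{j=1}^n\mathbb E\exp\Big(\frac{q\,\zeta_j'^2}{4d}\Big)\le\frac{\sqrt2\,n}{q}.$$

Therefore $\mathbb E\|\boldsymbol\zeta\|_{(q)}^2\le d+4d\log(\sqrt2\,n/q)\le4\ell d$. ∎

**Lemma 9.** For $\tilde{\mathbf y}\in\mathbb R^n$, the vector $\mathbf e=\mathbf P_u\tilde{\mathbf y}-\mathbf f$ satisfies

$$\mathbf e^\top\mathbf P_u^+\mathbf e\le\|\tilde{\mathbf y}-\mathbf f\|^2+u.$$

*Proof.* Take an eigenvector of $\mathbf K$ with eigenvalue $\lambda>0$, and put $p=\lambda/(\lambda+u)$. Let $F$ and $D$ be the coordinates of $\mathbf f$ and $\tilde{\mathbf y}-\mathbf f$ along it. By Cauchy–Schwarz,

$$\frac{(pD-(1-p)F)^2}{p}\le D^2+\frac{1-p}{p}F^2=D^2+u\,\frac{F^2}{\lambda}.$$

Sum over an eigenbasis of the range of $\mathbf K$ and use $\mathbf f^\top\mathbf K^+\mathbf f\le1$. ∎

**Change of measure.** We compare a run with an idealized run that knows $f$. This is a sequential version of the Gaussian shift argument used in small-ball estimates (Kuelbs and Li, 1993).

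Let $\mathbb P$ be the law of $(\mathbf z_J,\dots,\mathbf z_0)$ in a run. Let $\mathbb Q$ be the law under which $\mathbf z_r=\mathbf f+\boldsymbol\zeta_r$, with independent $\boldsymbol\zeta_r\sim\mathcal N(\mathbf 0,v_r\mathbf P_r)$. Under both laws, $W_r$ and $\tilde{\mathbf y}_r$ are the same functions of $\mathbf z_r$.

Put $\Delta_r=\sqrt6\,\|\mathbf z_r-\mathbf f\|_{(q)}$. Lemma 8 gives

$$\mathbb E_{\mathbb Q}\Delta_r^2\le24\,v_r\,\ell\,d_q(\theta_r)=\varepsilon^2\theta_r/2.\tag{S3}$$

For $r<J$, Lemma 7, (S2) and (S3) give

$$\mathbb E_{\mathbb Q}\|\tilde{\mathbf y}_{r+1}-\mathbf f\|^2\le2\theta+\theta_{r+1}\le4\theta_r.$$

The bound $4\theta_r$ also holds for $r=J$, because $\|\mathbf f\|^2\le\|\mathbf K\|\le\theta_J$.

Given the past, the two laws of $\mathbf z_r$ are Gaussians on $\operatorname{range}\mathbf K$ with the same covariance. The chain rule and Lemma 9 yield

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\sum_{r=0}^J\frac{5\theta_r}{2v_r}=\frac{120\,\ell}{\varepsilon^2}\sum_{r=0}^Jd_q(\theta_r).$$

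The function $u\mapsto u\,d_q(u)$ is nondecreasing, so $\int_{\theta_r}^{2\theta_r}d_q(u)\,du/u\ge d_q(\theta_r)/2$. Hence

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le240\,\varepsilon^{-2}\,\ell\,\gamma_q(\theta).$$

**Success probability.** Let $G=\{\Delta_0\le\varepsilon\sqrt\theta\}$. By (S3) and Markov's inequality, $\mathbb Q(G)\ge1/2$. Data processing gives

$$\mathbb Q(G)\log\frac1{\mathbb P(G)}\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2,$$

and therefore $\mathbb P(G)\ge\frac14\exp(-480\,\varepsilon^{-2}\ell\,\gamma_q(\theta))$. So $G$ occurs in at least one of the $N$ runs with probability at least $1-\delta$.

In such a run, $\tilde{\mathbf y}_0$ agrees with $\mathbf y$ outside $W_0$. Lemma 7, (S2) and the triangle inequality in $\mathbb R^2$ give

$$E_{W_0}^\theta(f;\mathbf y)\le\|f\|_{\mathcal H_k}^2+\big(\|\boldsymbol\xi\|/\sqrt\theta+\varepsilon\big)^2\le(1+\varepsilon)^2.$$

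Thus $W_0$ is kept, and its interval (4) contains $f(\mathbf x)$ for every $\mathbf x$. By (S1), any two points of the kept intervals differ by at most $2(1+\varepsilon)s_{2q}(\mathbf x;\theta)$. ∎

## C Proof of Theorem 3

A predictor does not return a solution that can be checked. We therefore use it to *compare* two formulas, and build an assignment from comparisons. For exact satisfiability this idea appears in Even *et al.* (1984). Here it must work with approximate comparisons while keeping the instance size linear.

**Linear forms from a formula.** Let $\varphi$ have $m$ clauses, each with three literals, where the constants true and false are allowed as literals. It has at most $3m$ variables. Let $\operatorname{un}(\varphi)$ be the least number of violated clauses, and put $w(\varphi)=5m+\operatorname{un}(\varphi)$.

Introduce real coordinates $\mathbf z=(z_0,z_1,\dots)$. Represent variable $i$ by $z_i$, its negation by $z_0-z_i$, true by $z_0$ and false by $0$. A clause with literals $L_1,L_2,L_3$ contributes the nine forms

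$$L_h,\qquad z_0-L_h,\qquad L_1+L_2+L_3-hz_0\qquad(h=1,2,3).$$

Each has a coefficient vector of squared norm at most $18$.

**Lemma 10.**

1. There is a $0/1$ vector $\mathbf z$ with $z_0=1$ and $\|\mathbf z\|^2\le4m$ at which exactly $w(\varphi)$ forms are nonzero.
2. At every real $\mathbf z$, at least $w(\varphi)$ forms have absolute value at least $|z_0|/8$.

*Proof.* At an assignment, a satisfied clause has five nonzero forms and a violated clause has six. This gives the first claim.

For the second, we may take $z_0=1$. Round each variable to the nearer of $0$ and $1$, and call a form small if its absolute value is below $1/8$. A clause has at most four small forms: one from each pair $L_h,\,1-L_h$, and one from the last triple. If it has four, each literal is within $1/8$ of its rounded value and the literals sum to more than $7/8$. The rounded assignment then satisfies the clause. So every clause has at least five forms that are not small, and every violated clause has at least six. ∎

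**A comparator.** Suppose that a method contradicts the theorem. Take formulas $\varphi_1,\varphi_2$ with $m\le q/7$ clauses each, and an integer level $1\le u\le m$. Put $R=\lfloor q/(7m)\rfloor$. Choose powers of two $\alpha,\beta$ with

$$\tfrac1{72}(R/n)^{a-1}\le\alpha^2\le\tfrac1{18}(R/n)^{a-1},\qquad \tfrac1{16m}\le\beta^2\le\tfrac1{4m}.$$

Give the formulas separate coordinates, except that they share $z_0$. Use the linear kernel and the test point $\mathbf x=\mathbf e_0$. The data are as follows.

- Block $i\in\{1,2\}$ contains $R$ copies of each form of $\varphi_i$, and $q-R(5m+u)\ge R$ copies of the form $z_0$. Its inputs are the coefficient vectors multiplied by $\alpha$.
- The labels are $0$ in block 1 and $\beta\,\mathbf e_0^\top\mathbf x_j$ in block 2.
- The two blocks hold $2q+8mR\le n$ observations. All remaining inputs and labels are zero.

Every nonzero input occurs at least $R$ times. Hence, for every $\theta>0$,

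$$[\mathbf P_\theta]_{jj}\le\min\Big\{\frac1R,\frac{18\alpha^2}{\theta}\Big\}\le R^{-1+1/a}\Big(\frac{18\alpha^2}{\theta}\Big)^{1/a}\le\frac1n\Big(\frac n\theta\Big)^{1/a},$$

so $\mathbf K\in\mathcal K_a$.

Let $\mathbf z^{(i)}$ be the vector from Lemma 10(1) for $\varphi_i$, extended by zeros. Consider the linear functions $f_1,f_2$ with coefficient vectors $\beta\mathbf z^{(1)}$ and $\beta(\mathbf e_0-\mathbf z^{(2)})$. Both have norm at most one, and

$$f_1(\mathbf x)=\beta,\qquad f_2(\mathbf x)=0.$$

The function $f_i$ fits all labels exactly, except for $q+R(\operatorname{un}(\varphi_i)-u)$ labels in block $i$. It therefore explains $\mathbf y$ if $\operatorname{un}(\varphi_i)\le u$.

Now suppose that one formula has $\operatorname{un}\le u$ and the other has $\operatorname{un}>3u$. By Lemma 10(2), every linear $h$ satisfies $|h(\mathbf x_j)|\ge\alpha|h(\mathbf x)|/8$ on at least

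$$2q+R\big(\operatorname{un}(\varphi_1)+\operatorname{un}(\varphi_2)-2u\big)\ge2q+Ru$$

inputs. At least $Ru$ of them survive any $2q$ deletions. By (1),

$$\frac{s_{2q}(\mathbf x)^2}{\beta^2}\le\frac{64\sigma^2}{Ru\,\alpha^2\beta^2}\le C_a\,\frac mu\,\frac{\sigma^2}{n}\Big(\frac{nm}{q}\Big)^a,$$

where $C_a$ depends only on $a$.

Below, $m/u$ and $m/t$ are bounded by constants depending only on $\delta_0$ and $\eta_0$. For small enough $c$, we then have $m\le q/7$ and $\Gamma s_{2q}(\mathbf x)<\beta/2$.

Declare $\varphi_1$ the winner if $\hat\mu(\mathbf x)>\beta/2$, and $\varphi_2$ otherwise. In the case just considered, the formula with $\operatorname{un}\le u$ wins with probability at least $2/3$. We take majorities over $O(m)$ repetitions, so that with probability at least $2/3$ all such comparisons below are correct.

Write $\psi\succeq_u\psi'$ if $\psi=\psi'$ or $\psi$ wins their comparison at level $u$. Each unordered pair is compared once per level. We obtain

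$$\psi\succeq_u\psi'\ \text{ and }\ \operatorname{un}(\psi')\le u\quad\Longrightarrow\quad\operatorname{un}(\psi)\le3u.\tag{S4}$$

**Selecting among many formulas.** Successive elimination would lose a factor of three in each round. The following variant of the classical theorem on kings in tournaments limits the loss to a factor of nine.

**Lemma 11.** Let $\succeq$ and $\succeq'$ be two tournaments on the same finite set, each made reflexive. There is an element $\psi$ such that, for every $\psi''$, some $\psi'$ satisfies $\psi\succeq'\psi'\succeq\psi''$.

*Proof.* The skew-symmetric game defined by $\succeq$ has value zero. By the minimax theorem, some distribution $\pi$ satisfies $\pi\{\psi':\psi'\succeq\psi''\}\ge1/2$ for every $\psi''$. For independent $\psi,\psi'\sim\pi$, reflexivity gives $\Pr(\psi\succeq'\psi')>1/2$. So some $\psi$ satisfies $\pi\{\psi':\psi\succeq'\psi'\}>1/2$. The two sets intersect. ∎

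**Contradicting Gap-ETH.** Since $n\le2^t$, building an instance and calling the method take time at most $2^{C_0t}$, for an absolute constant $C_0$. Given $\varphi$ with a large number $m$ of clauses, choose the least $n$ with $t(n)\ge\delta_0m/(4C_0)$. Then $t\le\delta_0m/(2C_0)$, and $n$ can be found in time $O(n^2)$.

Split the variables into $B=\lceil24/\delta_0\rceil$ groups of size at most $\delta_0m/8+1$. Put

$$u_0=\Big\lfloor\frac{\eta_0m}{2\cdot9^B}\Big\rfloor,\qquad u_b=9^bu_0.$$

At stage $b=0,\dots,B-1$, form all restrictions of the current formula obtained by assigning the next group. Each still has $m$ clauses. Compare all pairs at levels $u_b$ and $3u_b$. By exhaustive search, keep an element provided by Lemma 11, with $\succeq$ equal to $\succeq_{u_b}$ and $\succeq'$ equal to $\succeq_{3u_b}$.

If the current formula has $\operatorname{un}\le u_b$, so does one of its restrictions. Two applications of (S4) show that the kept restriction has $\operatorname{un}\le u_{b+1}$. When $\varphi$ is satisfiable, the final assignment therefore violates at most $u_B\le\eta_0m/2$ clauses. Counting its violated clauses solves the gap problem.

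There are at most $2^{\delta_0m/8+1}$ candidates per stage. The total time is at most

$$\operatorname{poly}(m)\big(2^{\delta_0m/4}\,2^{\delta_0m/2}+2^{3\delta_0m/8}\big)=O(2^{\delta_0m}),$$

which contradicts Gap-ETH. ∎

## D Proof of Corollary 4

The lower bound follows from Theorem 3 and $\Gamma\ge1$.

For the upper bound, apply Theorem 2 with $\varepsilon=1$, $\delta=1/3$ and

$$\theta=\max\Big\{\sigma^2,\ n\Big(\frac{C_1a\,q\ell}{nt}\Big)^a\Big\}.$$

For a large absolute constant $C_1$, (3) shows that $N=O(2^{t/2})$ runs suffice and that $J=O(\log n)$. By (2), $\Gamma^2\le4\theta/\sigma^2$. If $q/n$ is bounded below, then $\ell$ is bounded.

**Removing $\ell$ when $a=1$.** We combine random restarts with the gradient descent analysis of Cesa-Bianchi *et al.* (1996). Put $t'=t/4$ and $M=\lceil nt'/q\rceil$, and start from $g_0=0$. At each of $M$ steps, draw $j$ uniformly and set $r=y_j-g_i(\mathbf x_j)$. Let $g_{i+1}$ be the projection of $g_i+\frac r2k(\cdot,\mathbf x_j)$ onto the unit ball of $\mathcal H_k$.

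Take $O$ and $\boldsymbol\xi$ as in Appendix B. For $j\notin O$,

$$\|g_{i+1}-f\|_{\mathcal H_k}^2-\|g_i-f\|_{\mathcal H_k}^2\le r(\xi_j-r)+\tfrac14r^2\le-\tfrac14r^2+\tfrac12\xi_j^2 .$$

All draws avoid $O$ with probability $(1-q/n)^M\ge4^{-t'-1}$. Conditionally on this event, they are independent and uniform outside $O$. Summing the last display gives

$$\frac1M\sum_{i<M}\mathbb E\sum_{j\notin O}(y_j-g_i(\mathbf x_j))^2\le\frac{4q}{t'}+2\sigma^2 .$$

By Markov's inequality, with conditional probability at least $1/2$ some iterate has $E_O^{\sigma^2}(g_i;\mathbf y)\le5+8q/(t'\sigma^2)$.

Make $O(4^{t'})=O(2^{t/2})$ restarts. Return the iterate $g$ with the least value of $\min_{|W|=q}E_W^{\sigma^2}(g;\mathbf y)$, which is computed by sorting residuals. By (S1), $\Gamma^2\le12+16q/(t'\sigma^2)$. ∎

## E Proof of Theorem 5

It suffices to construct a *selector*: given two formulas of which exactly one is satisfiable, it returns that one with probability at least $2/3$. Indeed, after amplification, we can fix the variables of a formula one at a time and keep the selected restriction. This preserves satisfiability, so it puts 3-SAT in BPP.

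By the PCP theorem (Arora *et al.*, 1998), there are $\eta_1>0$ and a polynomial-time map on 3-CNF formulas with the following property. Satisfiable formulas stay satisfiable, and for the others every assignment violates at least a fraction $\eta_1$ of the clauses of the image. Apply this map to both formulas, and repeat clauses so that both have $m$ clauses.

**Linear kernel.** We amplify the gap by a product construction, in the spirit of Arora *et al.* (1997). Fix $p$ with $(1+\eta_1/5)^p\ge A$. Replace $\mathbf z$ by a tensor of order $p$, and the forms by their $p$-fold tensor products. The entry with index $(0,\dots,0)$ plays the role of $z_0$.

The tensor power of the vector in Lemma 10(1) has squared norm at most $(4m)^p$ and makes exactly $w(\varphi)^p$ forms nonzero. Applying Lemma 10(2) to one index at a time shows that, at any tensor, at least $w(\varphi)^p$ forms have absolute value at least $8^{-p}|z_0|$.

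Build the two blocks, their labels and $f_1,f_2$ as in Appendix C, without the additional copies of $z_0$. Use

$$\alpha=5^{-p},\qquad\beta=(4m)^{-p},\qquad q=R(5m)^p.$$

All inputs lie in the unit ball. The function $f_i$ of the satisfiable formula has norm at most $1/2$ and misses exactly $q$ labels.

Every linear $h$ satisfies $|h(\mathbf x_j)|\ge40^{-p}|h(\mathbf e_0)|$ on at least $(A+1)q$ inputs. Hence $s_{Aq}(\mathbf e_0)\le40^pq^{-1/2}$. The guaranteed error is thus at most $40^pq^{-\eta}$, which is below $\beta/2$ when $R$ is a large enough polynomial in $m$. Thresholding at $\beta/2$ gives the selector.

**Squared-exponential kernel.** Expand $e^{\mathbf x^\top\mathbf x'}$ by degree. Every $h\in\mathcal H_k$ then has the form

$$h(\mathbf x)=e^{-\|\mathbf x\|^2/2}\big(h(\mathbf 0)+\mathbf z^\top\mathbf x+\rho(\mathbf x)\big),\qquad|\rho(\mathbf x)|\le\|h\|_{\mathcal H_k}\|\mathbf x\|^2\quad(\|\mathbf x\|\le1).$$

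The remainder bound uses $e^s-1-s\le s^2$ on $[0,1]$. Also, $e^{-\|\mathbf x\|^2/2}\,\mathbf z^\top\mathbf x$ has norm $\|\mathbf z\|$.

Take a power of two $\kappa\in[\frac12q^{-1/4},q^{-1/4}]$. In the linear instance, scale the inputs and the test point by $\kappa$, and multiply label $j$ by $\kappa e^{-\kappa^2\|\mathbf x_j\|^2/2}$. Add $(A+1)q$ observations at the origin with label zero. Round the labels to rationals with total Euclidean error at most $1/2$.

The function $e^{-\|\mathbf x\|^2/2}f_i(\mathbf x)$ of the satisfiable formula explains these labels. The two candidate values at $\kappa\mathbf e_0$ differ by at least $\kappa\beta/2$.

Suppose that $E_O^1(h;\mathbf 0)\le1$ with $|O|\le Aq$. At least $q$ observations at the origin survive, so $|h(\mathbf 0)|\le q^{-1/2}$. At least $q$ indices with $|\mathbf z^\top\mathbf x_j|\ge40^{-p}|z_0|$ also survive, and one of them has $|h(\kappa\mathbf x_j)|\le q^{-1/2}$. Therefore

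$$40^{-p}\kappa|z_0|\le(\sqrt e+1)\,q^{-1/2}+\kappa^2\le4q^{-1/2}.$$

It follows that $|h(\kappa\mathbf e_0)|\le(4\cdot40^p+2)\,q^{-1/2}$, and by (1) the same bound holds for $s_{Aq}(\kappa\mathbf e_0)$. The guaranteed error is $O(q^{-1/4-\eta})$, which is below $\kappa\beta/4$ when $R$ is a large enough polynomial in $m$. Thresholding at $\kappa\beta/4$ gives the selector. ∎

## F Proof of Proposition 6

Choose $b$ of the $n/R$ blocks uniformly at random. Let $f$ be the unit-norm function equal to $b^{-1/2}$ on these blocks and zero on the others. It explains $\mathbf y=\mathbf 0$, with its $q$ nonzero values marking the outliers.

If $E_W^\theta(f;\mathbf 0)\le4$, then at most $4\theta b=q/4$ of these outliers lie outside $W$. So at least $b/2$ of the chosen blocks have at least half of their points in $W$.

A fixed set $W$ of size $q$ covers at most $2b$ blocks to this extent. The probability that the random choice includes at least $b/2$ of those blocks is at most

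$$2^{2b}(q/n)^{b/2}=(16q/n)^{b/2}.$$

The list is independent of $f$, so a union bound gives $2/3\le N(16q/n)^{b/2}$. ∎
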